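# Time-uniform entropy and Kullback estimation for adaptive Metropolis–Hastings algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive Metropolis–Hastings (AMH) algorithm can be monitored by running $N$ independent copies and estimating the entropy of its marginal density $p^t$ from nearest neighbor (NN) distances. Chauveau and Vandekerkhove (2020) proved $L^2$ consistency at each fixed $t$, for independence proposals lying between a multiple of the target and a suitable envelope. We consider arbitrary proposal densities and the whole time axis.

Assume an absolutely continuous initial law and a uniform logarithmic moment condition on the chain. We prove that the NN entropy estimate is $L^r$-consistent uniformly in $t$ if and only if the $p^t$ are relatively compact in $L^1$. Under a further logarithmic condition involving the target, the same is true of the one-sample and two-sample Kullback estimates. Compactness holds, without any ergodicity assumption, if the adapted parameter is tight and asymptotically follows a fixed recursion, with both the recursion and the proposal continuous in that parameter.

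Some restriction on the adaptation is needed. Within the class of Chauveau and Vandekerkhove, the divergence can stay arbitrarily large while every fixed statistic of the $N$ positions behaves, as $t\to\infty$, as under exact sampling. For that class and every adaptation rule, we construct a different estimate whose mean square error is $O(N^{-1}\log^3N)$, uniformly in $t$ and in every dimension.

**keywords.** Adaptive MCMC, entropy, Kullback divergence, nearest neighbor estimation, uniform consistency, multilevel Monte Carlo.

## 1 Introduction

A Metropolis–Hastings algorithm samples a target density $f$ on $\mathbb R^d$ by proposing moves and accepting some of them. Adaptive versions, such as that of Haario et al. (2001), tune the proposal from the past of the run. Adaptation can accelerate convergence, but it can also destroy it (Roberts and Rosenthal, 2007). It is therefore useful to measure by simulation how far the density $p^t$ of the $t$th iterate is from $f$. Write

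$$h(p)=-\int p\log p,\qquad \mathcal K(p,f)=\int p\log\frac pf=-h(p)-\int p\log f .$$

Chauveau and Vandekerkhove (2020), abbreviated CV below, estimate the curve $t\mapsto\mathcal K(p^t,f)$ from $N$ parallel chains and declare convergence when it settles near zero. (Their $\mathcal H$ is our $-h$.) Their main result, Proposition 1, fixes $t$ and lets $N\to\infty$. The diagnostic, however, fixes $N$ and lets $t$ grow. Its justification requires an error that is small uniformly in $t$, and this paper determines when that is the case.

Section 2 reviews earlier work, and Section 3 defines the NN estimates. Section 4 contains the two main theorems. Section 5 checks their assumptions and gives the counterexample. Section 6 introduces an estimate whose rate exponent does not depend on $d$. Technical lemmas are proved in the Appendices.

## 2 Problem review and objectives

We simulate $N$ independent copies of the algorithm, each adapting from its own past. Their positions $X_1^t,\dots,X_N^t$ at time $t$ are iid with density $p^t$. Three lines of work bear on this setting.

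**A single density.** The NN entropy estimate is due to Kozachenko and Leonenko (1987), and its two-sample version to Wang et al. (2009). Bulinski and Dimitrov (2019, 2021) proved their $L^2$ consistency under integrability conditions on maximal and minimal functions. Devroye and Györfi (2022) showed that, for finite entropy, the entropy estimate is $L^1$-consistent exactly when $\mathbb E\log^+|X|<\infty$.

**Classes of densities.** Berrett et al. (2019) and Jiao et al. (2018) give risk bounds that are uniform over smoothness classes. An adaptation rule may be discontinuous, so AMH marginals need not belong to such classes.

**MCMC marginals.** CV verify the conditions of Bulinski and Dimitrov for proposals $q_\vartheta(y)$ with $af\le q_\vartheta\le\varphi_2$, where $\varphi_2$ is integrable. This excludes random walk proposals on $\mathbb R^d$, and their bounds on $p^t$ deteriorate exponentially with $t$. For non-adaptive chains, coupling methods estimate upper bounds on distances and divergences (Biswas et al., 2019; Corenflos and Dau, 2025).

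Our contributions are as follows.

1. Under logarithmic moment conditions, Theorem 1 gives a necessary and sufficient condition for time-uniform consistency. If it fails, every entropy estimate based on the $N$ positions that is consistent on the natural class of densities also fails to be time-uniform. For a single time and $r=1$, the entropy statement reduces to the sufficiency result of Devroye and Györfi.
2. Theorem 2 verifies the condition for adaptation that is tight and asymptotically recursive, under continuity in the parameter. Neither smoothness of $f$ nor convergence of $p^t$ is assumed.
3. Theorem 3 shows that the hypotheses of CV alone do not give time-uniform consistency.
4. Theorem 4 recovers it under those hypotheses, at a nearly parametric rate, with an estimate that also uses the transition mechanism.

## 3 Nearest neighbor entropy and Kullback estimates

Let $v_d$ be the volume of the Euclidean unit ball and $\gamma$ Euler's constant. Let $X_1,\dots,X_N$ be iid with density $p$, where $N\ge2$. Let $Z_1,\dots,Z_N$ be an independent iid sample from $f$. Put

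$$\rho_i=\min_{j\ne i}|X_i-X_j|,\qquad \nu_i=\min_j|X_i-Z_j|,$$

$$\xi_i=\log\big((N-1)v_d\rho_i^d\big),\qquad \eta_i=\log\big(Nv_d\nu_i^d\big).$$

The entropy estimate and the one-sample and two-sample Kullback estimates are

$$\hat h_N=\frac1N\sum_i\xi_i+\gamma,\qquad
\hat{\mathcal K}_{N,1}=-\hat h_N-\frac1N\sum_i\log f(X_i),\qquad
\hat{\mathcal K}_{N,2}=\frac1N\sum_i(\eta_i-\xi_i).$$

A superscript $t$ means that they are computed from $X_1^t,\dots,X_N^t$.

## 4 Peak, tail and compactness conditions

Let $q_\vartheta(x,\cdot)$, for $\vartheta\in\Theta$ and $x\in\mathbb R^d$, be a jointly measurable family of probability densities. The initial point $X^0$ has density $p^0$. The parameter $\vartheta^t$ is any measurable function of the history $(X^0,Y^1,I^1,\dots,Y^t,I^t)$. The step from $t$ to $t+1$ is:

1. `draw` $Y^{t+1}\sim q_{\vartheta^t}(X^t,\cdot)$;
2. `set` $I^{t+1}=1$ with probability $\alpha_{\vartheta^t}(X^t,Y^{t+1})$ and $I^{t+1}=0$ otherwise, where
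$$\alpha_\vartheta(x,y)=\min\Big\{1,\frac{f(y)q_\vartheta(y,x)}{f(x)q_\vartheta(x,y)}\Big\},$$
with $\alpha_\vartheta=1$ if the denominator vanishes;
3. `set` $X^{t+1}=Y^{t+1}$ if $I^{t+1}=1$, and $X^{t+1}=X^t$ otherwise.

Let $k_\vartheta=q_\vartheta\alpha_\vartheta$, and let $\bar\alpha_\vartheta(x)=\int k_\vartheta(x,y)\,dy$ be the acceptance probability. Define

$$\kappa_0(y)=p^0(y),\qquad \kappa_s(y)=k_{\vartheta^{s-1}}(X^{s-1},y)\quad(s\ge1).$$

Let $\tau_t$ be the time elapsed at $t$ since the last acceptance, counting time $0$ as an acceptance. Put $Q^t=\kappa_{t-\tau_t}(X^t)$, the density with which the current point was entered. Both $\tau_t$ and $Q^t$ can be read from the simulation.

Fix $r\ge1$ and a set of times $T\subseteq\mathbb N=\{0,1,\dots\}$. A family of random variables is *$r$-UI* if the $r$th powers of their absolute values are uniformly integrable.

**Assumptions.**

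**(H1)** The variables $\Lambda_t=\log(1+\tau_t)+\log^+Q^t+\log^+|X^t|$, $t\in T$, are $r$-UI.

**(H2)** The variables $\log f(X^t)$, $t\in T$, are a.s. finite and $r$-UI, and $\int(\log^+|x|)^rf(x)\,dx<\infty$.

**(H3)** $\Theta$ is a separable metric space, and:

- (i) the laws of the $\vartheta^t$ are tight;
- (ii) $\vartheta\mapsto q_\vartheta(x,y)$ is continuous for all $x,y$;
- (iii) there is a measurable map $G$, continuous in its first argument, such that
$$\operatorname{dist}\big(\vartheta^t,\;G(\vartheta^{t-1},X^{t-1},Y^t,I^t)\big)\to0\quad\text{in probability.}$$

Taking $G(\vartheta,x,y,i)=\vartheta$ covers every rule whose increments vanish in probability. Other choices cover adaptation that never dies out, and $G$ may be discontinuous in $(x,y)$.

Let $\mathcal D$ be the class of densities with $\int p(x)\,(\log^+p(x)+\log^+|x|)\,dx<\infty$.

**Theorem 1.** *Under (H1), the following are equivalent, all limits being as $N\to\infty$.*

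*(a) $\sup_{t\in T}\mathbb E|\hat h_N^t-h(p^t)|^r\to0$.*

*(b) $\sup_{t\in T}|\mathbb E\hat h_N^t-h(p^t)|\to0$.*

*(c) There are Borel functions $\Psi_N:(\mathbb R^d)^N\to\mathbb R$ that converge in probability to $h(p)$ on iid samples from each $p\in\mathcal D$, and satisfy, for all $\varepsilon>0$,*
$$\sup_{t\in T}\mathbb P\big(|\Psi_N(X^t_1,\dots,X_N^t)-h(p^t)|>\varepsilon\big)\to0 .$$

*(d) The set $\{p^t:t\in T\}$ is relatively compact in $L^1(\mathbb R^d)$.*

*If (H2) also holds, then for either $j\in\{1,2\}$ they are equivalent to*

*(e) $\sup_{t\in T}\mathbb E|\hat{\mathcal K}_{N,j}^t-\mathcal K(p^t,f)|^r\to0$.*

Condition (d) holds if $T$ is finite, or if $p^t$ converges in total variation. A convergence diagnostic should not presuppose convergence, which is the reason for the next result.

**Theorem 2.** *Assume (H1) with $T=\mathbb N$, and (H3). Then (a)–(d) hold with $T=\mathbb N$. If (H2) also holds, so does (e).*

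For the proofs, call a family $\mathcal P$ of densities *$r$-admissible* if the variables $\log^+p(X)+\log^+|X|$, with $X\sim p\in\mathcal P$, are $r$-UI. Lemma 1 in Appendix A shows that (H1) makes $\{p^t:t\in T\}$ $r$-admissible. For an admissible family,

$$\sup_{p\in\mathcal P}\mathbb P_p\big(p(X)>L\text{ or }|X|>L\big)\to0\qquad(L\to\infty).$$

This has two consequences.

**(F1)** For each $N$, the family $\{p^{\otimes N}:p\in\mathcal P\}$ is weakly relatively sequentially compact in $L^1$, by the Dunford–Pettis theorem.

**(F2)** If uniformly bounded Borel functions $b_n$ tend to $0$ a.e., then $\sup_{p\in\mathcal P}\int|b_n|p\to0$. Indeed, the integral over $\{p\le L,|x|\le L\}$ is at most $L\int_{|x|\le L}|b_n|$. The same holds on $\mathbb R^{2d}$ for $p\otimes p$.

*Proof of Theorem 1.* Lemma 2(ii) in Appendix B gives (d)⇒(a). Applied to a single density with $r=1$, it shows that $\hat h_N$ is $L^1$-consistent on $\mathcal D$. Hence (a) implies both (b) and (c). Under (H2), Lemma 2(iii) gives

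$$\sup_{t\in T}\mathbb E\big|\hat{\mathcal K}^t_{N,j}-\mathcal K(p^t,f)+\hat h^t_N-h(p^t)\big|^r\to0,$$

so (a)⇔(e). It remains to derive (d) from either (b) or (c).

Take a sequence $p_n$ in $\{p^t:t\in T\}$. By (F1) and Lemma 2(i), we may pass to a subsequence along which $p_n$ converges weakly in $L^1$ to a density $p$, and $h(p_n)\to\ell\in\mathbb R$. The functional defining $\mathcal D$ is convex, and lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous, so $p\in\mathcal D$.

Every weak limit point of $p_n^{\otimes N}$ agrees with $p^{\otimes N}$ on products of Borel sets. By (F1),

$$p_n^{\otimes N}\to p^{\otimes N}\quad\text{weakly in }L^1,\text{ for each }N.\tag{1}$$

We claim that $\ell=h(p)$. Suppose (b) holds. By (1) and the uniform integrability in Lemma 2(i), $\mathbb E_{p_n}\hat h_N\to\mathbb E_p\hat h_N$ for each $N$. Thus

$$|\mathbb E_p\hat h_N-\ell|\le\sup_{t\in T}|\mathbb E\hat h_N^t-h(p^t)|\to0,$$

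while $\mathbb E_p\hat h_N\to h(p)$. Suppose instead that (c) holds. By (1),

$$\mathbb P_p(|\Psi_N-\ell|>2\varepsilon)=\lim_n\mathbb P_{p_n}(|\Psi_N-\ell|>2\varepsilon)\le\sup_{t\in T}\mathbb P_{p^t}(|\Psi_N-h(p^t)|>\varepsilon)\to0,$$

while $\Psi_N\to h(p)$ in probability under $p$. The claim follows in both cases.

Weak convergence and convergence of entropies together force norm convergence. This is the Kadec property of entropy (Visintin, 1984; Borwein and Lewis, 1994), and we prove the version needed here. Let $m_n=(p_n+p)/2$, and let $g$ be the density proportional to $(1+|x|)^{-d-1}$. Then

$$h(m_n)=-\mathcal K(m_n,g)-\int m_n\log g .$$

The functional $\mathcal K(\cdot,g)$ is weakly lower semicontinuous. Also $\int m_n\log g\to\int p\log g$, by weak convergence and admissibility. Hence $\limsup h(m_n)\le h(p)$. Pinsker's inequality gives

$$\tfrac18\|p_n-p\|_1^2\le\tfrac12\mathcal K(p_n,m_n)+\tfrac12\mathcal K(p,m_n)=h(m_n)-\tfrac12h(p_n)-\tfrac12h(p).$$

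The upper limit of the right side is at most $0$, which proves (d). □

*Proof of Theorem 2.* By Theorem 1 it suffices to prove (d). Suppose it fails. By (F1), there are $t_n\to\infty$, a density $p$ and $\varepsilon>0$ such that $p^{t_n}\to p$ weakly and $\|p^{t_n}-p\|_1\ge\varepsilon$.

Along a subsequence, $s_n=\operatorname{sign}(p^{t_n}-p)$ converges weak-$*$ in $L^\infty$ to some $s$. The functions $g_n=(s_n-s)/2$ satisfy $|g_n|\le1$ and tend weak-$*$ to $0$. Moreover,

$$2\int g_np^{t_n}=\|p^{t_n}-p\|_1+\int(s_n-s)p-\int s\,(p^{t_n}-p).$$

The last two terms tend to $0$, so

$$\liminf_n\mathbb E\,g_n(X^{t_n})\ge\varepsilon/2.\tag{2}$$

Let $\mathcal C$ be the class of bounded measurable functions $\psi(\vartheta,x)$ that are continuous in $\vartheta$. We prove by induction on $j\ge0$ that, for every $\psi\in\mathcal C$ and every integer sequence $u_n\to\infty$,

$$\mathbb E\big[g_n(X^{u_n})\,\psi(\vartheta^{u_n},X^{u_n});\ \tau_{u_n}=j\big]\to0.\tag{3}$$

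*Replacing the parameter.* Put $\tilde\vartheta^t=G(\vartheta^{t-1},X^{t-1},Y^t,I^t)$. For a compact $\Theta_0\subseteq\Theta$, let

$$\omega_\delta(x)=\sup\{|\psi(\vartheta,x)-\psi(\vartheta',x)|:\ \vartheta\in\Theta_0,\ \operatorname{dist}(\vartheta,\vartheta')<\delta\}.$$

This function is measurable by separability, and it tends pointwise to $0$ with $\delta$ by compactness. We have

$$\mathbb E|\psi(\vartheta^t,X^t)-\psi(\tilde\vartheta^t,X^t)|\le\mathbb E\,\omega_\delta(X^t)+2\|\psi\|_\infty\Big[\mathbb P(\vartheta^t\notin\Theta_0)+\mathbb P\big(\operatorname{dist}(\vartheta^t,\tilde\vartheta^t)\ge\delta\big)\Big].$$

Let $t\to\infty$, then let $\delta\to0$ using (F2), and finally enlarge $\Theta_0$. The left side tends to $0$. So it suffices to prove (3) with $\tilde\vartheta^{u_n}$ in place of $\vartheta^{u_n}$.

Define

$$A_{\vartheta,x}(y)=k_\vartheta(x,y)\,\psi\big(G(\vartheta,x,y,1),y\big),\qquad
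B_{\vartheta,x}(y)=(q_\vartheta-k_\vartheta)(x,y)\,\psi\big(G(\vartheta,x,y,0),x\big).$$

Both are pointwise continuous in $\vartheta$. Both are dominated by $\|\psi\|_\infty q_\vartheta(x,y)$, which is pointwise continuous in $\vartheta$ and has constant integral in $y$. By generalized dominated convergence, $\vartheta\mapsto A_{\vartheta,x}$ and $\vartheta\mapsto B_{\vartheta,x}$ are continuous into $L^1$, for each $x$.

*The case $j=0$.* The last proposal was accepted. The modified expectation is therefore $\mathbb E\,\Phi_n(\vartheta^{u_n-1},X^{u_n-1})$, where $\Phi_n(\vartheta,x)=\int g_nA_{\vartheta,x}$. A bounded weak-$*$ null sequence tends to zero uniformly on compact subsets of $L^1$. Hence

$$b_n(x)=\sup_{\vartheta\in\Theta_0}|\Phi_n(\vartheta,x)|\to0\quad\text{for every }x.$$

These functions are measurable, and $|\Phi_n|\le\|\psi\|_\infty$. Now (F2) and tightness give (3).

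*The case $j\ge1$.* Here $\{\tau_t=j\}=\{\tau_{t-1}=j-1,\ I^t=0\}$. The modified expectation equals

$$\mathbb E\big[g_n(X^{u_n-1})\,\psi'(\vartheta^{u_n-1},X^{u_n-1});\ \tau_{u_n-1}=j-1\big],\qquad \psi'(\vartheta,x)=\int B_{\vartheta,x}.$$

Since $\psi'\in\mathcal C$, the induction hypothesis applies.

Finally, sum (3) over $j\le J$ with $\psi=1$ and $u_n=t_n$. This gives

$$\limsup_n|\mathbb E g_n(X^{t_n})|\le\sup_t\mathbb P(\tau_t>J).$$

By (H1), the right side tends to $0$ as $J\to\infty$. This contradicts (2). □

## 5 Examples and a counterexample

### 5.1 Arbitrary algorithms over a finite horizon

**Proposition 1.** *Suppose that $\log^+p^0(X^0)+\log^+|X^0|$ and, for $1\le s\le n$, the variables $\log^+q_{\vartheta^{s-1}}(X^{s-1},Y^s)+\log^+|Y^s|$ belong to $L^r$. Then $\hat h_N^t\to h(p^t)$ in $L^r$ for all $t\le n$.*

*Proof.* For $t\le n$, $\Lambda_t$ is at most $\log(1+n)$ plus the sum of these variables. Apply Theorem 1 with $T=\{0,\dots,n\}$. □

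No condition is placed on the target. For instance, the adaptive Metropolis algorithm of Haario et al. (2001) has bounded proposal densities. Its proposals satisfy $|Y^s|\le C(1+\max_{u<s}|X^u|)(1+|\Xi_s|)$ with $\Xi_s$ standard Gaussian. By induction, Proposition 1 applies to it for every $f$, as soon as $p^0$ meets the stated condition.

### 5.2 Adaptive independence samplers

**Proposition 2.** *Suppose that $q_\vartheta(x,y)=q_\vartheta(y)$, that $af\le q_\vartheta\le\varphi$ for some $a\in(0,1)$, and that $p^0\le\varphi$. Then $\bar\alpha_\vartheta\ge a$ and*

$$af\le p^t\le\varphi/a\qquad(t\ge1).\tag{4}$$

*If $\int\varphi\,(1+\log^+\varphi+\log^+|x|)^r<\infty$, then (H1) holds with $T=\mathbb N$. If moreover $\int\varphi|\log f|^r<\infty$, so does (H2).*

*Proof.* The definition of $k_\vartheta$ gives $af(y)\le k_\vartheta(x,y)\le\varphi(y)$. Hence $\bar\alpha_\vartheta\ge a$ and $\mathbb P(\tau_t\ge j)\le(1-a)^j$. In formula (9) of Appendix A, the term $s=t$ is at least $af$, and the term of index $s$ is at most $(1-a)^{t-s}\varphi$. This proves (4). The remaining claims follow from (4), $Q^t\le\varphi(X^t)$ and $f\le\varphi/a$. □

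The hypotheses of CV's $L^2$ result imply all of these, with $r=2$ and $\varphi=\varphi_2$:

- Their (C1)–(C3) give the envelope conditions and $\int\varphi_2<\infty$.
- Their (C4′) makes $\int\log^2|x-y|\,\varphi_2(y)\,dy$ finite for some $x$.
- By Lebesgue's differentiation theorem, their (C5) gives $\int\varphi_2^{1+\varepsilon}<\infty$ for some $\varepsilon>0$.
- In the same way, their (C6) gives $\int f^{-\varepsilon}\varphi_2<\infty$ for some $\varepsilon>0$, because their lower envelope satisfies $\varphi_1^2/\varphi_2\le f$.

Their consistency result is thus a case of Theorem 1 with $T$ finite, and (4) replaces their bounds on $p^t$ by bounds free of $t$.

For $T=\mathbb N$ one may add (H3). One may instead assume Diminishing Adaptation: the total variation distance between successive kernels, maximized over the state, tends to $0$ in probability. All the kernels dominate $af$, so Roberts and Rosenthal (2007) then gives $p^t\to f$ in total variation, and (d) holds.

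### 5.3 Adaptive random walks

**Proposition 3.** *Let $f=e^{-U}$, where $U$ is $C^2$ with bounded Hessian and $\langle\nabla U(x),x\rangle/|x|\to\infty$ as $|x|\to\infty$. Let $q_\vartheta(x,\cdot)=\mathcal N(x,\Sigma_\vartheta)$, with $\Sigma_\vartheta$ in a compact set of positive definite matrices. Let $p^0$ be bounded, with $\int p^0f^{-1/2}<\infty$. Then $\inf_{\vartheta,x}\bar\alpha_\vartheta(x)>0$. For every adaptation rule and every $r$, (H1) and (H2) hold with $T=\mathbb N$.*

*Proof.* We use the classical drift function $V=f^{-1/2}$ (see Jarner and Hansen, 2000). Let $\Xi\sim\mathcal N(0,\Sigma_\vartheta)$ and $\Delta=U(x+\Xi)-U(x)$. For a constant $c$,

$$|\Delta-\langle\nabla U(x),\Xi\rangle|\le c|\Xi|^2.$$

By symmetry of $\Xi$, $\bar\alpha_\vartheta(x)\ge\frac12\mathbb Ee^{-c|\Xi|^2}$, which is bounded away from zero. So the $\tau_t$ have uniformly geometric tails. The $Q^t$ are bounded by a constant.

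The transition kernel satisfies $P_\vartheta V(x)/V(x)=\mathbb E\chi(\Delta)$, where

$$\chi(u)=e^{u/2}\quad(u\le0),\qquad \chi(u)=1+e^{-u/2}-e^{-u}\quad(u>0).$$

The function $\chi$ is bounded, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Since $|\nabla U(x)|\to\infty$, we get $\mathbb E\chi(\Delta)\to1/2$ as $|x|\to\infty$, uniformly in $\vartheta$. Thus $P_\vartheta V\le\frac34V+b$ for a constant $b$. Conditioning on the past gives

$$\sup_t\mathbb EV(X^t)<\infty.\tag{5}$$

Finally, $U(x)\ge|x|-C$ for some $C$. So (5) bounds all moments of $|X^t|$ and $|\log f(X^t)|$ uniformly in $t$, and $f$ has all moments. □

As an illustration, update $\vartheta=(\mu,\Sigma)$ by

$$\mu\leftarrow\mu+\lambda_t(X^t-\mu),\qquad \Sigma\leftarrow\Sigma+\lambda_t\big((X^t-\mu)(X^t-\mu)^{\top}-\Sigma\big),$$

followed by projection on a compact convex set where $\Sigma$ is positive definite. If the deterministic steps $\lambda_t$ converge to some $\lambda\ge0$, then (H3) holds, with $G$ the update of step $\lambda$. In the setting of Proposition 3, all three NN estimates are then consistent in every $L^r$, uniformly in time. This includes $\lambda>0$, where the algorithm need not converge to $f$.

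### 5.4 An algorithm that deceives the criterion

Write $f(A)=\int_Af$.

**Theorem 3.** *Let $f$ be any density and let $D>0$. There are $a\in(0,1)$ and an adaptive independence sampler, started from $p^0=f$ and using three proposals with $af\le q\le2f$, such that:*

*(i) $\liminf_{t\to\infty}\mathcal K(p^t,f)\ge D$;*

*(ii) for every $N$ and every Borel set $C\subseteq(\mathbb R^d)^N$,*
$$\mathbb P\big((X^t_1,\dots,X_N^t)\in C\big)\to f^{\otimes N}(C)\qquad(t\to\infty).$$

It is known that slowing a chain on a fixed set creates bias (compare Roberts and Rosenthal, 2007). Here the set drifts, and becomes asymptotically independent of every fixed event.

*Proof.* Fix $\delta\in(0,1/2)$ and an integer $m\ge16/\delta^2$, and put $a=1/m$. The probability space $(\mathbb R^d,f)$ is atomless. It therefore carries a Borel set $B$ with $f(B)=1/2$, and independent Borel sets $E_0,E_1,\dots$ of probability $\delta/(2m)$. Put

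$$A_t=E_t\cup\dots\cup E_{t+2m-1},$$

so that $f(A_t)\le\delta$. Define

$$q_0=f,\qquad q_1=f\,\big(a\mathbf 1_B+(2-a)\mathbf 1_{B^c}\big),\qquad q_2=f\,\big((2-a)\mathbf 1_B+a\mathbf 1_{B^c}\big).$$

At time $t$, use $q_0$ if $X^t\notin A_t$, use $q_1$ if $X^t\in A_t\cap B$, and use $q_2$ if $X^t\in A_t\setminus B$. Almost surely, $k(X^t,y)=f(y)$ in the first case and $k(X^t,y)=af(y)$ in the other two. Thus every accepted point has law $f$, independently of the past.

Put $c_0=1$ and $c_s=\mathbb P(I^s=1)$. Formula (9) of Appendix A becomes

$$p^t=f\sum_{j=0}^tc_{t-j}(1-a)^j\,\mathbf 1_{A_{t-j}\cap\dots\cap A_{t-1}},\tag{6}$$

where the empty intersection is $\mathbb R^d$.

(i) The sequence $(\mathbf 1_{A_t})$ is stationary under $f$. Hence the acceptance times form a renewal process, whose gaps exceed $j$ with probability

$$b_j=(1-a)^jf(A_0\cap\dots\cap A_{j-1}).$$

It is aperiodic because $b_1<1$. The renewal theorem gives $c_t\to1/\sum_{j\ge0}b_j$.

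For $1\le j\le m$, the intersection above contains $E_m\cup\dots\cup E_{2m-1}$. This set has probability at least $1-e^{-\delta/2}\ge\delta/4$, and $(1-a)^j\ge1/4$. Therefore $\sum_jb_j\ge m\delta/16\ge1/\delta$.

A move from outside $A_t$ is always accepted, so $\mathbb P(X^t\notin A_t)\le c_{t+1}$. Hence $\liminf_t\mathbb P(X^t\in A_t)\ge1-\delta$. The data processing inequality for the partition $\{A_t,A_t^c\}$ yields

$$\liminf_t\mathcal K(p^t,f)\ge(1-\delta)\log(1/\delta)-\log2 .$$

This exceeds $D$ for small $\delta$.

(ii) Let $C\subseteq\mathbb R^d$ be Borel and let $\mathcal T_n=\sigma(E_n,E_{n+1},\dots)$. Reverse martingale convergence and Kolmogorov's zero-one law give

$$e_n:=\mathbb E_f\big|\mathbb P_f(C\mid\mathcal T_n)-f(C)\big|\to0 .$$

The $j$th indicator in (6) is $\mathcal T_{t-j}$-measurable. Therefore

$$\Big|\int(\mathbf 1_C-f(C))\,p^t\Big|\le\sum_{j=0}^t(1-a)^je_{t-j}\to0.$$

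This proves (ii) for $N=1$, hence for finite disjoint unions of product sets. Since $(p^t)^{\otimes N}\le a^{-N}f^{\otimes N}$ by (6), approximation in $f^{\otimes N}$-measure extends it to all Borel sets. □

For Gaussian $f$, this sampler satisfies every hypothesis of CV, with $\varphi_1=f$ and $\varphi_2=2f$. Yet (ii) and Lemma 2 give, for $j=1,2$ and all $\varepsilon>0$,

$$\lim_{N\to\infty}\lim_{t\to\infty}\mathbb P\big(|\hat{\mathcal K}^t_{N,j}|>\varepsilon\big)=0 .$$

The criterion therefore reports convergence wrongly.

With $\Theta=\{0,1,2\}$, only part (iii) of (H3) fails. If the time index is included in the parameter, only part (i) fails. So neither part can be removed from Theorem 2.

## 6 Branching estimates for large dimension and arbitrary adaptation

Theorem 3 shows that the positions at time $t$ are not always enough. A simulator can also evaluate $p^0$ and $k_\vartheta$, which involves $f$ only through ratios, and it can restart a run from a stored state. We use these operations to estimate $p^t$ without smoothing.

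The construction adapts the look-ahead density estimate of Henderson and Glynn (2001) to rejections and adaptation. We combine it with the multilevel method of Giles (2008), which Goda et al. (2020) applied to logarithms of conditional expectations.

Fix $t$. For $y\in\mathbb R^d$, generate $W(y)$ as follows.

1. `run` a fresh chain, the *trunk*, which determines $\kappa_0,\dots,\kappa_t$.
2. `branch` independently for each $s=0,\dots,t$. Keep the trunk's history up to time $s-1$, let $y$ be proposed and accepted at time $s$, and continue the algorithm with its adaptation. For $s=0$, start from $y$. Stop at the next acceptance or at time $t$. Put $B_s=1$ if no proposal is accepted at times $s+1,\dots,t$, and $B_s=0$ otherwise.
3. `return` $W(y)=\sum_{s=0}^t\kappa_s(y)B_s$.

By (9), $\mathbb EW(y)=p^t(y)$. Draw $(X^t,Q^t)$ from one further chain. Given this chain, let $W_1,W_2,\dots$ be independent copies of $W(X^t)$, and set

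$$L_m=-\log\frac{Q^t+W_1+\dots+W_m}{m}.$$

The term $Q^t$ keeps the argument of the logarithm away from zero, as in contrastive information bounds (Poole et al., 2019).

For $N=2^n$, define $\tilde h_N^t$ as the sum of the following $n+1$ independent averages:

- the average of $N$ independent copies of $L_1$;
- for each $l=1,\dots,n$, the average of $N2^{-l}$ independent copies of $L_{2^l}-L_{2^{l-1}}$.

Define $-\tilde{\mathcal K}_N^t$ in the same way, with $L_1+\log f(X^t)$ in the first average. As for $\hat{\mathcal K}_{N,1}$, an unknown normalization of $f$ only adds a constant.

**Theorem 4.** *Suppose that $\bar\alpha_\vartheta(x)\ge a>0$ for all $\vartheta,x$. Let $\beta\in(0,1]$, and suppose that*

$$J_t=\mathbb E\Big[\big(Q^t/p^t(X^t)\big)^\beta\Big]\quad\text{and}\quad\sigma_t^2=\operatorname{Var}\log p^t(X^t)$$

*are finite. Then, for every adaptation rule,*

$$\mathbb E\big(\tilde h_N^t-h(p^t)\big)^2\le\frac{2\sigma_t^2}{N}+C_\beta\,J_t\,\frac{\log^3(2N/a)}{(aN)^\beta},\tag{7}$$

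*where $C_\beta$ depends only on $\beta$. The same bound holds for $\tilde{\mathcal K}_N^t-\mathcal K(p^t,f)$, with $\sigma_t^2=\operatorname{Var}\log(p^t/f)(X^t)$. The expected number of algorithm steps, restarts and density evaluations is $O\big((t+1)N\log(2N)/a\big)$.*

*Proof.* Below, $C$ denotes constants depending only on $\beta$. Write $L_m=-\log p^t(X^t)-\log R_m$ and $\ell=\log(2N/a)$. Lemma 3 in Appendix C gives

$$\mathbb E\log^2R_m\le CJ_t(am)^{-\beta}\ell^2\qquad(m\le N).$$

Expectations telescope, so $\mathbb E\tilde h^t_N=\mathbb EL_N$. The squared bias is thus at most $CJ_t(aN)^{-\beta}\ell^2$.

The first average has variance at most $(2\sigma_t^2+2\mathbb E\log^2R_1)/N$. In the average of level $l\ge1$, the term $\log p^t(X^t)$ cancels. Since $\beta\le1$ and $2^l\le N$, the variance of that average is at most

$$\frac{2^l}{N}\,CJ_t(a2^l)^{-\beta}\ell^2\le CJ_t(aN)^{-\beta}\ell^2.$$

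Summing over the $n+1\le\ell/\log2$ levels gives (7). The Kullback case is identical.

Each branch takes at most $1/a$ steps on average, so one copy of $W$ costs $O((t+1)/a)$. Each level uses $N$ such copies. □

Under the hypotheses of Proposition 2 with $r=2$, and hence under those of CV, take $\beta=1$. Then $J_t\le\int\varphi$, and $\sup_t\sigma_t<\infty$ by Lemma 2(i). Thus, for every adaptation rule,

$$\sup_{t\ge0}\mathbb E\big(\tilde h_N^t-h(p^t)\big)^2=O\big(N^{-1}\log^3N\big),$$

and likewise for the divergence. Up to logarithms, this is the Monte Carlo rate available if $p^t$ were known.

For the random walks of Proposition 3, $Q^t$ is bounded by a constant $M$. For $\beta<1$, Hölder's inequality gives

$$J_t\le M^\beta\int(p^t)^{1-\beta}\le M^\beta\Big(\int p^tV\Big)^{1-\beta}\Big(\int V^{-(1-\beta)/\beta}\Big)^{\beta},$$

which is bounded in $t$ by (5). The time-uniform mean square error is therefore $O(N^{-1+\varepsilon})$ for every $\varepsilon>0$, again for every adaptation rule.

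## 7 Conclusion

Under logarithmic moment conditions, the NN criterion is consistent uniformly in time exactly when the marginals are relatively compact in $L^1$. This holds for convergent algorithms and under (H3), but it can fail under the envelope conditions of CV. Under those conditions, the branching estimate remains accurate for every adaptation rule.

The results have limits. The supremum over $t$ is outside the expectation. The initial law and the proposals must have densities, and no rate is claimed for the NN estimates. In (7) the exponent is free of $d$, but $a$, $J_t$ and $\sigma_t$ may depend on it.

## A Appendix: The successive marginals

Let $S_{s,t}(y)$ be the conditional probability of rejecting at all times $s+1,\dots,t$, given the history up to $s-1$ followed by the acceptance of $y$ at time $s$. For $s=0$, the chain is started from $y$. Thus $S_{t,t}=1$, and $S_{s,t}\le(1-a)^{t-s}$ whenever $\bar\alpha_\vartheta\ge a$. Decomposing a Metropolis–Hastings path at its accepted moves is a standard device; see Douc and Robert (2011).

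We also use the following *tail comparison*. Suppose that, for fixed $c,C>0$ and all $u>0$,

$$\mathbb P(|U|>u)\le Ce^{-cu}+C\sum_{i}\mathbb P(|U_i|>cu),$$

where the sum has a fixed finite number of terms and each $U_i$ ranges over an $r$-UI family. Then $U$ ranges over an $r$-UI family. To see this, integrate against $ru^{r-1}\,du$ over $[M,\infty)$ and let $M\to\infty$.

**Lemma 1.** *For $0\le s\le t$ and measurable $\psi\ge0$,*

$$\mathbb E\big[\psi(X^t,Q^t);\ \tau_t=t-s\big]=\mathbb E\int\psi(y,\kappa_s(y))\,\kappa_s(y)S_{s,t}(y)\,dy.\tag{8}$$

*In particular $Q^t>0$ a.s., and $X^t$ has the density*

$$p^t(y)=\sum_{s=0}^t\mathbb E\big[\kappa_s(y)S_{s,t}(y)\big].\tag{9}$$

*Under (H1), the family $\{p^t:t\in T\}$ is $r$-admissible.*

*Proof.* Given the history up to $s-1$, a point of $dy$ is accepted at time $s$ with probability $\kappa_s(y)\,dy$. It is then kept until time $t$ with probability $S_{s,t}(y)$. This proves (8), and summing over $s$ gives (9).

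The set $A=\{p^t>e^u\}$ has Lebesgue measure at most $e^{-u}$. At most $e^{u/3}$ indices $s\le t$ satisfy $1+t-s\le e^{u/3}$. Hence (8) gives

$$\mathbb P\big(X^t\in A,\ 1+\tau_t\le e^{u/3},\ Q^t\le e^{u/3}\big)\le e^{u/3}e^{u/3}e^{-u}.$$

Therefore $\mathbb P(\log p^t(X^t)>u)\le\mathbb P(\Lambda_t>u/3)+e^{-u/3}$, and tail comparison applies. □

## B Uniform control of the nearest neighbor terms

**Lemma 2.** *Let $\mathcal P$ be $r$-admissible.*

*(i) The variables $\log p(X_1)$ and $\xi_1$, for $p\in\mathcal P$ and $N\ge2$, are $r$-UI.*

*(ii) If $\mathcal P$ is relatively compact in $L^1$, then $\sup_{p\in\mathcal P}\mathbb E_p|\hat h_N-h(p)|^r\to0$.*

*(iii) Suppose that the variables $\log f(X_1)$, $p\in\mathcal P$, are a.s. finite and $r$-UI, and that $\int(\log^+|x|)^rf<\infty$. Then both $N^{-1}\sum_i\eta_i+\gamma$ and $-N^{-1}\sum_i\log f(X_i)$ converge to $-\int p\log f$ in $L^r$, uniformly over $\mathcal P$.*

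*Proof.* Let $j(i)$ be the index of the a.s. unique nearest neighbor of $X_i$. Two points with the same nearest neighbor subtend an angle of at least $\pi/3$ there. So each point is the nearest neighbor of at most $c_d$ others, where $c_d$ depends only on $d$; this is the geometric argument of Stone (1977). Consequently, for iid pairs $(X_i,M_i)$ with marks $M_i\in\{0,1\}$,

$$\mathbb P(M_{j(1)}=1)=\frac1N\mathbb E\sum_iM_{j(i)}\le c_d\,\mathbb P(M_1=1).\tag{10}$$

*Lower tails.* Let $u>0$, and mark the points with $p(X_i)>e^{u/2}$. If $\xi_1<-u$, then either the nearest neighbor of $X_1$ is marked, or another, unmarked, point lies in the ball of volume $e^{-u}/(N-1)$ around $X_1$. By (10) and a union bound,

$$\mathbb P(\xi_1<-u)\le c_d\,\mathbb P(\log p(X_1)>u/2)+e^{-u/2}.$$

If $\eta_1<-u$, then $X_1$ lies in a union of balls around the $Z_j$, of total volume at most $e^{-u}$. Hence

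$$\mathbb P(\eta_1<-u)\le\mathbb P(\log p(X_1)>u/2)+e^{-u/2}.$$

*Upper tails.* Let $X\sim p$, and let $\nu$ be its distance to an independent iid sample $U_1,\dots,U_n$ from a density $g$. Put $\zeta=\log(nv_d\nu^d)$. The choices $(g,n)=(p,N-1)$ and $(f,N)$ give $\xi_1$ and $\eta_1$. Define $\delta$ by $nv_d\delta^d=e^u$, and let $R=e^{u/(4d)}$.

If $\delta\ge2R$, the event $\nu>\delta$ forces $|X|>R$ or $|U_1|>R$. If $\delta<2R$, a maximal $\delta/2$-separated set yields a partition of $\{|x|\le R\}$ into at most $(6R/\delta)^d$ cells $C_i$ of diameter at most $\delta$. Then

$$\mathbb P\big(\nu>\delta,\ |X|\le R,\ p(X)\le e^{u/4}g(X)\big)\le e^{u/4}\sum_ig(C_i)(1-g(C_i))^n\le\frac{e^{u/4}(6R/\delta)^d}{n}=6^dv_de^{-u/2}.$$

In both cases,

$$\mathbb P(\zeta>u)\le\mathbb P(|X|>R)+\mathbb P(|U_1|>R)+\mathbb P\big(p(X)>e^{u/4}g(X)\big)+6^dv_de^{-u/2}.$$

The third term vanishes for $g=p$. For $g=f$, we control it through $\log(p/f)\le\log^+p+|\log f|$. Finally,

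$$\mathbb P(\log p(X)<-u)\le\mathbb P(|X|>e^{u/(2d)})+v_de^{-u/2}.$$

Tail comparison proves (i). It also shows that the $\eta_1$ are $r$-UI under the hypotheses of (iii).

*Proof of (ii).* Let $w(z)=\max(-M,\min(z,M))$. Let $\mathcal E$ be an independent standard exponential variable, so that $\mathbb E\log\mathcal E=-\gamma$. Put

$$\mu(p)=\mathbb E\,w(\log\mathcal E-\log p(X_1)).$$

By (i), as $M\to\infty$ we have $\|\xi_1-w(\xi_1)\|_r\to0$ and $\mu(p)\to h(p)-\gamma$, uniformly in $N$ and $p\in\mathcal P$. Since $w$ is bounded, it suffices to show, for fixed $M$, that

$$e_N(p):=\mathbb E_p\Big|\frac1N\sum_iw(\xi_i)-\mu(p)\Big|\to0\quad\text{uniformly on }\mathcal P.$$

First fix any density $p$. Condition on $X_1=x$ and $X_2=x'$, two distinct Lebesgue points at which $p>0$. For $u,v>0$ and large $N$, the balls $B,B'$ of volumes $u/(N-1)$ and $v/(N-1)$ around these points are disjoint. Therefore

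$$\mathbb P(e^{\xi_1}>u,\ e^{\xi_2}>v\mid x,x')=\Big(1-\int_{B\cup B'}p\Big)^{N-2}\to e^{-up(x)-vp(x')}.\tag{11}$$

Bounded convergence gives $\mathbb Ew(\xi_1)\to\mu(p)$ and $\mathbb Ew(\xi_1)w(\xi_2)\to\mu(p)^2$. By exchangeability, $e_N(p)\to0$.

Next take two densities $p,p'$, and iid pairs $(X_i,X_i')$ with these marginals and $\mathbb P(X_i\ne X_i')\le\|p-p'\|_1$. Mark the indices at which the pair differs. If index $1$ and its nearest neighbor indices in both samples are unmarked, then $\rho_1'\le\rho_1$ and $\rho_1\le\rho_1'$. By (10),

$$\mathbb E|w(\xi_1)-w(\xi_1')|\le2M(1+2c_d)\|p-p'\|_1 .$$

Letting $N\to\infty$ gives the same bound for $|\mu(p)-\mu(p')|$. The functions $e_N$ are thus Lipschitz in $L^1$ with a common constant. They tend to zero pointwise, hence uniformly on relatively compact sets.

*Proof of (iii).* On $\{f>0\}$ put $\bar w(x)=\mathbb E\,w(\log\mathcal E-\log f(x))$. For $x,x'$ in this set, define

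$$b_N(x,x')=\mathbb E\big[(w(\eta_1)-\bar w(x))(w(\eta_2)-\bar w(x'))\mid X_1=x,\ X_2=x'\big],$$

and set $b_N=0$ elsewhere. These functions are bounded by $4M^2$ and do not depend on $p$. The computation (11), applied to the sample from $f$, gives $b_N\to0$ a.e. By (F2),

$$\sup_{p\in\mathcal P}\mathbb E_p\Big(\frac1N\sum_i\big(w(\eta_i)-\bar w(X_i)\big)\Big)^2\le\frac{4M^2}N+\sup_{p\in\mathcal P}\iint|b_N|\;p\otimes p\to0.$$

Moreover, $N^{-1}\sum_i\bar w(X_i)$ has variance at most $M^2/N$. Removing the truncation as in (ii) proves the first assertion. The second follows by truncating the iid variables $\log f(X_i)$ and using the same variance bound. □

## C Logarithmic error of the branching estimate

**Lemma 3.** *In the setting of Theorem 4, the ratio $R_m=(Q^t+W_1+\dots+W_m)/(m\,p^t(X^t))$ satisfies*

$$\mathbb E\log^2R_m\le C_\beta J_t(am)^{-\beta}\log^2(2m/a).$$

*Proof.* Write $P=p^t(X^t)$, $Q=Q^t$, $b=1+\beta$ and $\varepsilon=J_t(am)^{-\beta}$. By (8),

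$$\mathbb E(P/Q)\le\sum_{s=0}^t(1-a)^{t-s}\int p^t\le1/a.\tag{12}$$

Jensen's inequality then gives $J_t\ge a^\beta$, so $\varepsilon\ge1/m$.

By Hölder's inequality,

$$W(y)^b\le\Big(\sum_uB_u\Big)^\beta\sum_s\kappa_s(y)^bB_s.$$

Given the trunk, the $B_s$ are independent. Their means $S_{s,t}(y)$ sum to at most $1/a$. By concavity,

$$\mathbb E\Big[B_s\Big(\sum_uB_u\Big)^\beta\ \Big|\ \text{trunk}\Big]\le(1+1/a)^\beta S_{s,t}(y).$$

Integrating against $p^t(y)^{-\beta}\,dy$ over $\{p^t>0\}$ and using (8), we obtain

$$\mathbb E(W_1/P)^b\le(2/a)^\beta J_t .$$

Put $R'=(W_1+\dots+W_m)/(mP)$. Given $X^t$, it is an average of iid variables of mean $1$, and $\mathbb E|W_1/P-1|^b\le2\,\mathbb E(W_1/P)^b$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum U_i|^b\le2\sum\mathbb E|U_i|^b$ for independent centered $U_i$ and $1\le b\le2$. Applied conditionally on $X^t$, it gives

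$$\mathbb E|R'-1|^b\le8\varepsilon,\qquad\text{hence}\qquad\mathbb P(R'<1/2)\le32\varepsilon .$$

Now $R_m=R'+Q/(mP)$, and we distinguish three events.

*The event $\{R_m\ge1\}$.* Here

$$0\le\log R_m\le\log(1+|R'-1|)+\log\big(1+Q/(mP)\big).$$

For $x\ge0$ we have $\log^2(1+x)\le x^b$ and $\log^2(1+x)\le4\beta^{-2}x^\beta$. This event therefore contributes at most $16\varepsilon+8\beta^{-2}\varepsilon$ to $\mathbb E\log^2R_m$.

*The event $\{R_m<1,\ R'\ge1/2\}$.* Here $\log^2R_m\le\log^2R'\le4|R'-1|^b$. The contribution is at most $32\varepsilon$.

*The event $\{R_m<1,\ R'<1/2\}$.* Here

$$|\log R_m|\le\log\frac{mP}Q\le\log\frac{m^2}a+\log^+\frac{aP}{mQ}.$$

By (12) and Markov's inequality, the last term exceeds $u>0$ with probability at most $e^{-u}/m$. Its second moment is thus at most $2/m\le2\varepsilon$. The contribution is at most $64\varepsilon\log^2(m^2/a)+4\varepsilon$.

Adding the three contributions proves the lemma. □
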